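# The Price of Silence in Best-of-Both-Worlds Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the agents of a heterogeneous federated bandit can stop communicating. The anytime algorithm FedFTRL is designed for $O(\sqrt T)$ adversarial regret together with a stochastic regret that its $V$ agents reduce by a factor of $V$, and it sends messages in every round. Let $\tau$ be the time of the last message. We show that requiring $\mathbb P(\tau>T)=O(T^{-\alpha})$ on stochastic instances with a unique best arm changes the best speed-up of an anytime best-of-both-worlds algorithm to $\Theta(\min\{V,1/\alpha\})$. The lower bound allows arbitrary messages and holds at every Bernoulli instance with moderate means and small positive gaps. If $\tau$ must have a finite mean, then at such an instance even identical agents pay, on average, the full single-agent Lai–Robbins constant. Our matching algorithm works on any known connected graph. It can keep the $V$-fold speed-up and $O(\sqrt T)$ pseudo-regret against oblivious adversaries, while its expected total communication is finite in every stochastic environment with a unique best arm.

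## 1 Introduction

In a federated multi-armed bandit, $V$ agents on a graph face the same $K$ arms but see different losses. They are judged by the loss averaged over the network, so no agent can find the best arm alone. The FedFTRL paper (Anonymous) proposed the first *best-of-both-worlds* (BOBW) algorithm for this problem. Its Theorem 1 states three guarantees:

- adversarial regret of order $\sqrt T$;
- stochastic regret with leading term $H\log(T)/V$, where $H$ is the sum of the inverse gaps;
- communication of $O(K)$ numbers per agent in every round.

We study how far the third guarantee can be improved without losing the other two. In a stochastic environment the best arm soon becomes clear, and one would like the network to fall silent. The factor $1/V$ makes this difficult. It leaves each agent only about $\log(T)/(V\Delta_k^2)$ samples of an arm with gap $\Delta_k$, and these few samples must also reveal any change made by an adversary. FedFTRL pools them: observations of rarely played arms are sent through the whole network as "deviation records".

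We find that this pooling can end, but the speed-up forces the time $\tau$ of the last message to have a very heavy tail. Table 1 compares the bounds.

| | Adversarial regret | Coefficient of $\log T$ | Stochastic communication |
|---|---|---|---|
| FedFTRL (stated leading terms) | $\sqrt{KT/V}+\sqrt{C_T^PT\log K}$ | $O(H/V)$ | every round |
| FedSilent, $\alpha\ge 1/V$ (Theorem 3) | $\sqrt{KT/V}+\sqrt{DT\log K}$ | $O(\alpha H)$ | finite in expectation; $\mathbb P(\tau>T)=O(T^{-\alpha})$ |
| Lower bound (Corollary 1) | assumed $O(\sqrt T)$ | $\Omega(\max\{\alpha,1/V\}H)$ | assumed $\mathbb P(\tau>T)=O(T^{-\alpha})$ |

*Table 1: Individual regret of anytime algorithms. The last two columns assume a unique best arm. $D$ is the diameter, and $C_T^P\ge D$ is the network parameter of FedFTRL.*

Our contributions are as follows. The first two concern anytime algorithms with sublinear regret on all Bernoulli instances. They hold at instances with means in $[1/4,3/4]$ and gaps in $(0,1/20]$.

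- Suppose an algorithm is silent after round $T$ with probability $1-p$, for small $p$, on an instance and on certain one-entry perturbations of it. Then its average regret on that instance is $\Omega(H\log(1/p))$, however large $V$ is (Theorem 1).
- For identical agents, a tail of order $T^{-\alpha}$ costs at least $\alpha$ times the exact Lai–Robbins constant (Theorem 2).
- For a known graph and a unique best arm, we give a BOBW algorithm that matches the trade-off for every $\alpha$ up to a universal constant (Theorem 3). Uniqueness cannot be dropped (Proposition 1).

## 2 Related Work

**Federated bandits.** The heterogeneous stochastic problem was studied by Shi et al. (2021), Zhu et al. (2021) and Zhang et al. (2025). The last of these attains the rate $H\log(T)/V$. Yi & Vojnović (2023) introduced the adversarial problem. Qiu et al. (2026) determined its minimax regret in terms of the spectral gap, up to logarithms, and also derived BOBW bounds. Their agents, like those of FedFTRL, communicate in every round.

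**Constant communication.** For *homogeneous stochastic* agents, Wang et al. (2020) achieve horizon-independent communication by letting a leader do the exploration. Yang et al. (2023) achieve it with optimal individual regret, using a confidence level tuned to the horizon. We know of no earlier BOBW algorithm for heterogeneous agents with finite stochastic communication, and no earlier regret lower bound in terms of the last message time.

**Best-of-Both-Worlds.** Testing for stochasticity and switching to an adversarial algorithm is due to Bubeck & Slivkins (2012). From Auer & Chiang (2016) we take the idea of paying for weak tests with negative regret accumulated earlier. Our communicating subroutine combines known tools: the hybrid regularizer of Zimmert & Seldin (2020) and Masoudian et al. (2022), self-bounding (Zimmert & Seldin, 2021), and interleaved blocks (Joulani et al., 2013; Qiu et al., 2026).

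**Monitoring.** Replacing a global constraint by local ones is standard in distributed monitoring (Sharfman et al., 2007). Our tests are related to tests of power one (Robbins, 1970) and to change detection with skipped observations (Banerjee & Veeravalli, 2013). We analyze them with the covering argument from the maximal ergodic theorem (Riesz, 1945). Our lower bounds apply the rectangle property of protocols (Kushilevitz & Nisan, 1997) to an infinite silence.

## 3 Preliminaries

There are $K\ge2$ arms and $V\ge2$ agents on a connected undirected graph of diameter $D$. In round $t$, agent $v$ pulls an arm $k_{v,t}$ and observes $\ell_{v,t}(k_{v,t})\in[0,1]$. It may then send messages to its neighbors, which arrive before the next round. A bar denotes an average over agents. The individual pseudo-regret is

$$R_T(v)=\max_k\ \mathbb E\sum_{t=1}^T\big(\bar\ell_t(k_{v,t})-\bar\ell_t(k)\big),$$

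and $\bar R_T$ is its average. All algorithms are *anytime*: they run forever and are not given $T$. Let $M$ be the number of rounds in which some message is sent. Let $\tau\in\{0,1,\dots,\infty\}$ be the last such round.

In the *adversarial regime* the losses are an arbitrary sequence fixed in advance. In the *stochastic regime* the arrays $(\ell_{v,t}(k))_{v,k}$ are i.i.d. over $t$ with means $\mu_{v,k}$. The gaps are $\Delta_k=\bar\mu_k-\min_{k'}\bar\mu_{k'}$. When the best arm $k^*$ is unique, we write

$$\Delta=\min_{k\ne k^*}\Delta_k,\qquad H=\sum_{k\ne k^*}\frac1{\Delta_k}.$$

A *Bernoulli instance* is a matrix $\mu\in(0,1)^{V\times K}$ with independent Bernoulli losses. Its $v$-th row is $\mu_v$. It is *regular* if its entries lie in $[1/4,3/4]$, its best arm is unique, and its gaps are at most $1/20$.

An algorithm is *no-regret* if $R_T(v)=o(T)$ for every agent on every Bernoulli instance. It has *tail exponent* $\alpha>0$ if $\mathbb P(\tau>T)=O(T^{-\alpha})$ on every Bernoulli instance with a unique best arm. The implied constant may depend on the instance. By Markov's inequality, it suffices that $\mathbb E\tau^\alpha<\infty$ on these instances.

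**Notations.** Logarithms are natural unless a base is shown, and $\mathrm{kl}$ is the Bernoulli relative entropy. $N_{v,k}$ counts the pulls of arm $k$ by agent $v$ up to round $T$. The letter $C$ denotes universal constants that may change between occurrences.

## 4 Lower Bounds

The results of this section allow any graph, messages of any size, and shared randomness.

**Theorem 1.** *Let $\mu$ be regular. For $k\ne k^*$, obtain $\mu^{v,k}$ by lowering the single entry $\mu_{v,k}$ by $\frac52\Delta_k$. Fix $T\ge1$ and $p\in(0,1/32]$. If a no-regret algorithm has $\mathbb P(\tau>T)\le p$ on $\mu$ and on every $\mu^{v,k}$, then on $\mu$*

$$\bar R_T\ \ge\ \frac{H}{230}\log\frac1p .$$

The bound does not decrease with $V$. For identical agents we can strengthen it asymptotically.

**Theorem 2.** *Let $\mu$ be regular with all rows equal. Every no-regret algorithm with tail exponent $\alpha$ satisfies, on $\mu$,*

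$$\liminf_{T\to\infty}\frac{\bar R_T}{\log T}\ \ge\ \alpha\sum_{k\ne k^*}\frac{\Delta_k}{\mathrm{kl}(\bar\mu_k,\bar\mu_{k^*})}.$$

**Remark 1.** The sum is the constant of Lai & Robbins (1985), which one agent attains alone with KL-UCB (Garivier & Cappé, 2011). Suppose a no-regret algorithm has $\mathbb E\tau<\infty$ whenever the best arm is unique. Then on these instances it gains nothing from cooperation in the leading term, although all agents sample the same distributions.

**Proposition 1.** *Let $\mu$ be a Bernoulli instance with several best arms, one of which is $k$. For $s$ near $0$, obtain $\mu^s$ by adding $s$ to $\mu_{1,k}$ and subtracting $s$ from $\mu_{2,k}$. For every no-regret algorithm and all but countably many $s$, we have $\tau=\infty$ almost surely on $\mu^s$.*

## 5 Algorithm

FedSilent takes the graph and a parameter $\alpha\ge1/V$, and uses only private randomness. A breadth-first spanning tree lets the agents average vectors in $\mathbb R^K$ within $2D$ rounds, with $O(K)$ real numbers per message.

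**The subroutine Base.** Divide time into blocks of $2D$ rounds and put $\kappa=2DV$. Two copies of Follow-The-Regularized-Leader (FTRL) handle the odd and the even blocks. In the $s$-th block of a copy, all $\kappa$ pulls are drawn independently from

$$x_s=\arg\min_{x}\Big\{\Big\langle x,\sum_{r<s}z_r\Big\rangle+\sqrt{s+\log K}\,\sum_k\phi(x(k))\Big\},\qquad \phi(u)=\frac{2(u-\sqrt u)}{\sqrt\kappa}+\frac{u\log u}{\sqrt{\log K}},$$

where $x$ ranges over the simplex. Here $z_s(k)$ is the mean of $\ell_{v,t}(k)\mathbb I(k_{v,t}=k)/x_s(k)$ over these $\kappa$ pulls. The agents compute it during the following block.

**Algorithm 1: FedSilent.** For each phase $j=1,2,\dots$, set

$$n=n_j=2^j,\qquad \beta=\beta_j=40(1+\alpha)\log(VKn).$$

Call a level $r\ge1$ *affordable* if

$$(8^rK+D)\,\beta^3\le\sqrt n. \tag{1}$$

1. **Learning.** Run a fresh copy of Base for $n$ rounds.

2. **Calibration.** Start with all arms active. For $r=1,2,\dots$, while $r$ is affordable and several arms are active:
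   - Each agent pulls each active arm $\lceil128\beta4^r\rceil$ times. It sets $\theta_{v,k}$ to the mean of these new observations and sets $\delta_k=2^{-r}$.
   - The agents compute the averages $\bar\theta_k$ in $2D$ rounds, pulling arbitrary arms meanwhile.
   - An arm is deactivated if its $\bar\theta_k$ exceeds the smallest active average by at least $6\cdot2^{-r}$. It keeps its last values $\theta_{v,k}$ and $\delta_k$.

   Go to the next phase unless a single arm $a$ remains and
   $$\bar\theta_k-\bar\theta_a\ge5\delta_k\quad\text{for all }k\ne a. \tag{2}$$
   We call $(a,\theta,(\delta_k)_k)$ the *certificate*, and write $\delta=\delta_a=\min_k\delta_k$.

3. **Silence.** Send nothing and run the local tests below. An agent that raises an alarm floods the current round number, and agents forward the smallest number they have seen. The next phase starts $D$ rounds after the earliest alarm.

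**Frames.** The silent stage consists of frames $f=1,2,\dots$ of $K$ rounds. In each frame, each agent draws a fresh uniform bijection between the arms and the rounds of the frame. Let $X_{v,k}(f)$ be its loss for arm $k$ in the round assigned to $k$. In that round the agent pulls $k$ if a test needs to read $X_{v,k}(f)$, and pulls $a$ otherwise. Concurrent tests share observations. Alarms are raised at the ends of frames. Define

$$Y_{v,a}(f)=X_{v,a}(f)-\theta_{v,a}-2\delta_a,\qquad Y_{v,k}(f)=\theta_{v,k}-X_{v,k}(f)-2\delta_k\quad(k\ne a).$$

**Probes.** Epoch $m\ge0$ consists of the frames $2^m\le f<2^{m+1}$. Put

$$p_{m,k}=\min\Big\{1,\frac4{V\delta_k2^m}\Big\},\qquad L_m=\Big\lceil\frac{\beta+\alpha m}{\delta^2}\Big\rceil .$$

For each pair $(v,k)$, including $k=a$, each frame $f$ of epoch $m$ launches a probe independently with probability $p_{m,k}$. The probe adds up $Y_{v,k}(f),Y_{v,k}(f+1),\dots$ and ends as soon as the sum is at most $0$. If its first $L_m$ partial sums are all positive, it raises an alarm.

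**Audits.** Each pair $(v,k)$ also keeps a margin, initially $\rho_0=\delta_k$. Audit $i\ge1$ starts at frame $f_i=\lceil\exp(2^i\beta/(8\alpha))\rceil$. It computes the mean $\hat\mu_i$ of $\lceil128\cdot2^i\beta/\rho_{i-1}^2\rceil$ consecutive values $X_{v,k}(f)$ and sets

$$\rho_i=\delta_k-|\hat\mu_i-\theta_{v,k}| .$$

It raises an alarm if $\rho_i<\rho_{i-1}/2$.

### 5.1 Intuition Behind the Probes

An agent launches about $1/(V\Delta_k)$ probes of arm $k$ per epoch. In a stochastic environment each lasts about $1/\Delta_k$ frames, which is the exploration that a $V$-fold speed-up permits. An adversary may change a few agents a lot, or all agents slightly. In either case, each unit of loss that it moves beyond a small allowance creates a starting frame from which a probe would raise an alarm. Detection therefore depends only on the total change, and the agents need not pool their evidence.

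### 5.2 Intuition Behind the Audits

A local mean may lie very close to the edge of what the probes tolerate, and then an alarm can come very late. A fixed audit threshold would have the same defect. Our audits instead let the margin shrink and respond by taking more samples. In a stochastic environment, an audit then raises an alarm only if one of two consecutive confidence intervals fails, whatever the true mean is.

**Theorem 3.** *Let $\alpha\ge1/V$ and $T\ge2$. In the adversarial regime, every agent running FedSilent has*

$$R_T(v)\le C\big(\sqrt{KT/V}+\sqrt{DT\log K}\big).$$

*In the stochastic regime with a unique best arm, let $\Lambda=\log((1+\alpha)VKD/\Delta)$. Then*

$$R_T(v)\le C\alpha H\log T+C(1+\alpha)\Lambda^2\,(H+D/\Delta).$$

*In that regime, with $T_0=C(1+\alpha)^6\Lambda^6(K/\Delta^3+D)^2$, we also have*

$$\mathbb EM\le T_0\qquad\text{and}\qquad\mathbb P(\tau>T)\le T^{-\alpha}\quad\text{for all }T\ge T_0 .$$

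**Corollary 1.** *Fix $\alpha>0$. Consider algorithms with tail exponent $\alpha$ and worst-case adversarial regret $O(\sqrt T)$. On every regular instance, the infimum over these algorithms of $\limsup_T\max_vR_T(v)/\log T$ is*

$$\Theta\big(\max\{\alpha,1/V\}\,H\big),$$

*with universal constants. FedSilent with parameter $\max\{\alpha,1/V\}$ attains this order.*

**Remark 2.** With $\alpha=1/V$, FedSilent matches or improves the order of both leading regret terms stated for FedFTRL, and $\mathbb EM$ is finite. On the other hand, suppose a no-regret algorithm has $\bar R_T\le(c/V+o(1))H\log T$ on some regular instance. By Theorem 1, for each $\alpha>230c/V$ it has $\mathbb E\tau^\alpha=\infty$ on some instance with a unique best arm.

## 6 A Sketch of the Proofs

### 6.1 Lower Bounds

Given the history at time $T$, each agent has a set of local means under which it might stay silent forever. Silent agents learn nothing from one another. Hence all combinations of such means must agree on the best arm (Lemma 1). At least half of the agents must therefore have excluded a decrease of $\frac52\Delta_k$ in their own mean for arm $k$. Only an agent's own pulls carry information about that mean, and a wrong exclusion forces a later message.

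### 6.2 Upper Bounds

By (2), the default arm earns a credit of $\delta_k$ per round against arm $k$. The expected excess loss before a probe raises an alarm is at most this credit, up to a polylogarithmic term (Lemma 4). This gives the adversarial bound. In the stochastic regime a silent stage rarely ends, and the audits control how late it can end (Lemma 6).

## 7 Conclusion

We determined, up to a constant, the trade-off between the speed-up of anytime BOBW federated bandits and the tail of their last message time. We do not match the constant in Theorem 2, and we do not claim that the polynomial $T_0$ is optimal. The lower bounds use correctness over an infinite run, so they do not apply to algorithms designed for one known horizon.

## References

Anonymous. A near-optimal best-of-both-worlds algorithm for federated bandits. Manuscript under double-blind review.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

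T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory*, 2013.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.

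H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

F. Riesz. Sur la théorie ergodique. *Commentarii Mathematici Helvetici*, 1945.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

I. Sharfman, A. Schuster, and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Transactions on Database Systems*, 2007.

C. Shi, C. Shen, and J. Yang. Federated multi-armed bandits with personalization. *AISTATS*, 2021.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

L. Yang, X. Wang, M. H. Hajiesmaili, L. Zhang, J. C. S. Lui, and D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.

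J. Yi and M. Vojnović. Doubly adversarial federated bandits. *ICML*, 2023.

H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2021.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## 8 Proofs of the Lower Bounds

Fix $T$. The history $\mathcal H$ consists of all random seeds of the algorithm and all observations up to round $T$. It contains finitely many Bernoulli observations, so its laws under any two Bernoulli instances have bounded densities with respect to each other.

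For every event $E$ determined by $\mathcal H$, the chain rule and data processing (see Garivier et al., 2019) give

$$\sum_{v,k}\mathbb E_\mu[N_{v,k}]\,\mathrm{kl}(\mu_{v,k},\mu'_{v,k})\ \ge\ \mathbb P_\mu(E)\log\frac1{\mathbb P_{\mu'}(E)}-\log2. \tag{3}$$

For a row $\nu\in(0,1)^K$, continue agent $v$ from $\mathcal H$ *in isolation*: its future losses have means $\nu$, and it receives no message sent after round $T$. Let $q_v(\nu)$ be the probability that it never sends after round $T$. This is a function of $\mathcal H$.

Call $\nu$ *quiet for $v$* if $q_v(\nu)>0$. Call an instance *quiet* if each of its rows is quiet for the corresponding agent.

The true run agrees with the isolated runs until the first message after round $T$. Given $\mathcal H$, the isolated runs are independent. Hence

$$\mathbb P_\mu(\tau\le T\mid\mathcal H)=\prod_vq_v(\mu_v),\qquad\text{so}\qquad\mathbb P_\mu(\mu\text{ is not quiet})\le\mathbb P_\mu(\tau>T). \tag{4}$$

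**Lemma 1.** *Let the algorithm be no-regret. Suppose Bernoulli instances $\mu,\mu'$ have disjoint sets of best arms, and $\mu_u=\mu'_u$ for some agent $u$. Then under every Bernoulli instance, almost surely $\mu$ and $\mu'$ are not both quiet.*

*Proof.* For $n>T$, run $u$ in isolation with means $\mu_u$. Consider the fraction of rounds in $(T,n]$ in which it pulls an arm that is suboptimal for $\mu$, multiplied by the indicator that it never sends. Let $W_n$ be the expectation of this quantity given $\mathcal H$. Define $W'_n$ likewise with the arms that are suboptimal for $\mu'$. Every arm is suboptimal for one of the two instances, so $W_n+W_n'\ge q_u(\mu_u)$.

Sublinear regret of $u$, restricted to the event $\tau\le T$, implies

$$\mathbb E_\mu\Big[W_n\prod_{v\ne u}q_v(\mu_v)\Big]\to0,\qquad \mathbb E_{\mu'}\Big[W'_n\prod_{v\ne u}q_v(\mu'_v)\Big]\to0 .$$

By the bounded density, the second limit also holds under $\mu$. Since each $q_v\le1$, adding the limits gives

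$$\mathbb E_\mu\Big[q_u(\mu_u)\prod_{v\ne u}q_v(\mu_v)\,q_v(\mu'_v)\Big]=0 .$$

The integrand is positive whenever both instances are quiet. Finally, all Bernoulli instances have the same null events in $\mathcal H$. □

### 8.1 Proof of Theorem 1

Fix $k\ne k^*$. Let $E_v$ be the event that the $v$-th row of $\mu^{v,k}$ is not quiet for $v$. By (4), $\mathbb P_{\mu^{v,k}}(E_v)\le p$.

Take any set of $\lceil V/2\rceil\le V-1$ agents and lower their entries in column $k$ by $\frac52\Delta_k$. The resulting instance has unique best arm $k$ and shares a row with $\mu$. By Lemma 1, almost surely none of these finitely many instances is quiet together with $\mu$. So when $\mu$ is quiet, at least $V/2$ of the events $E_v$ occur. By (4),

$$\frac1V\sum_v\mathbb P_\mu(E_v)\ge\frac{1-p}2\ge\frac{31}{64}.$$

The lowered entries lie in $[1/8,3/4]$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ therefore gives

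$$\mathrm{kl}\big(\mu_{v,k},\,\mu_{v,k}-\tfrac52\Delta_k\big)\le\tfrac{400}7\Delta_k^2. \tag{5}$$

Apply (3) to $\mu^{v,k}$ and $E_v$, and average over $v$. Since $\log2\le\frac15\log(1/p)$,

$$\frac{400}7\Delta_k^2\cdot\frac1V\sum_v\mathbb E_\mu N_{v,k}\ \ge\ \Big(\frac{31}{64}-\frac15\Big)\log\frac1p\ \ge\ \frac14\log\frac1p .$$

The theorem follows from $\bar R_T=\frac1V\sum_{v,k}\Delta_k\mathbb E_\mu N_{v,k}$ and $1600/7<230$. □

### 8.2 Proof of Theorem 2

Fix $k\ne k^*$ and $\varepsilon\in(0,1)$, and write $b=\bar\mu_k$. Choose $\eta\in(0,1/80)$ such that $V\Delta_k/\eta$ is not an integer. Let $\mathcal X$ be the set of multiples of $\eta$ in $[0,b)$. For $x\in\mathcal X$, let $\nu^x$ be the common row with entry $k$ lowered by $x$. Every instance built from such rows has a unique best arm, either $k^*$ or $k$.

Put $d(x)=\mathrm{kl}(b,b-x)$. Let $g=1/d$ on $(0,b)$ and $g=0$ on $[b,\infty)$.

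*Step 1: the total tolerance is bounded.* By (4), $\mu$ is quiet with $\mathbb P_\mu$-probability tending to one. On this event, let $\xi_v$ be the largest $x\in\mathcal X$ such that $\nu^x$ is quiet for $v$. Replace the rows of $\mu$ by the rows $\nu^{\xi_v}$ one at a time. All instances in this chain are quiet, and consecutive ones share a row. By Lemma 1, almost surely all have best arm $k^*$. Thus $\bar\xi<\Delta_k$.

*Step 2: excluding a mean requires samples.* Fix $v$ and $x\in\mathcal X\setminus\{0\}$. Let $\mu'$ be $\mu$ with row $v$ replaced by $\nu^x$. Put $n_T=(1-\varepsilon)\alpha\log(T)/d(x)$ and

$$E=\{\nu^x\text{ is not quiet for }v,\ N_{v,k}\le n_T\}.$$

By (4), $\mathbb P_{\mu'}(E)=O(T^{-\alpha})$. Let $\Gamma_n$ be the log-likelihood ratio of $\mu$ against $\mu'$ for the first $n$ samples of $(v,k)$. A change of measure gives

$$\mathbb P_\mu(E)\le\mathbb P_\mu\Big(\max_{n\le n_T}\Gamma_n>(1-\tfrac\varepsilon2)\alpha\log T\Big)+T^{(1-\varepsilon/2)\alpha}\,\mathbb P_{\mu'}(E).$$

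Both terms tend to zero, the first because $\Gamma_n/n\to d(x)$ almost surely. Take a union bound over $v$ and $x$. With probability tending to one,

$$N_{v,k}\ge(1-\varepsilon)\,\alpha\log(T)\,g(\xi_v+\eta)\quad\text{for all }v .$$

*Step 3: averaging.* With $y=b-x$, we have

$$d'(x)=\frac{x}{y(1-y)},\qquad d''(x)=\frac{y(1-y)+x(1-2y)}{y^2(1-y)^2}.$$

For $x\le b/2$ we have $x\le y$, and hence $xd''\le2d'$. Convexity of $d$ gives $d\le xd'$. Therefore $dd''\le2(d')^2$, which means that $g$ is convex on $(0,b/2]$.

Let $x_0=\Delta_k+\eta\le b/4$. The tangent to $g$ at $x_0$ is decreasing. It is nonpositive on $[2x_0,\infty)$ because $d(x_0)\le x_0d'(x_0)$. So it lies below $g$ on all of $(0,\infty)$. Step 1 now gives $\frac1V\sum_vg(\xi_v+\eta)\ge g(x_0)$, and thus

$$\liminf_{T\to\infty}\frac{\frac1V\sum_v\mathbb E_\mu N_{v,k}}{\log T}\ge\frac{(1-\varepsilon)\alpha}{d(\Delta_k+\eta)} .$$

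Let $\varepsilon,\eta\to0$, multiply by $\Delta_k$, and sum over $k$. □

### 8.3 Proof of Proposition 1

Suppose $\mu^s,\mu^{s'},\mu^{s''}$ are all quiet, where $s<s'<s''$. Replace row 2 of $\mu^{s'}$ by row 2 of $\mu^s$, or by row 2 of $\mu^{s''}$. This yields two quiet instances that share row 1. Arm $k$ is suboptimal in the first and is the unique best arm in the second. By Lemma 1, this event has probability zero.

Hence $\sum_{s\in S}\mathbb P_\mu(\mu^s\text{ is quiet})\le2$ for every finite set $S$, so only countably many of these probabilities are positive. For every other $s$, equivalence of the laws of $\mathcal H$ and (4) give $\mathbb P_{\mu^s}(\tau\le T)=0$. Take the union of the exceptional sets over $T$. □

## 9 Proof of Theorem 3

### 9.1 Lemmas

**Lemma 2.** *Over its first $n$ rounds, Base has individual regret at most $C\sqrt{(K/V+D\log K)n}$ in the adversarial regime. In the stochastic regime with a unique best arm, its regret is at most $C(H\log(2n)/V+D\log(K)/\Delta)$.*

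*Proof.* Fix a comparator $k^\circ$ and one copy with $S\le n/(2D)$ complete blocks. Let $R=\mathbb E\sum_{s\le S}(\langle x_s,z_s\rangle-z_s(k^\circ))$. Each agent's regret against $k^\circ$ on these blocks is $2DR$.

Write $\psi(x)=\sum_k\phi(x(k))$, $w_s=\sqrt{s+\log K}$ for $s\ge1$, and $w_0=0$. Let $B$ denote a Bregman divergence. Since $\psi$ vanishes at the vertices of the simplex, the usual FTRL decomposition reads

$$R\le\mathbb E\sum_{s\le S}\Big[-(w_s-w_{s-1})\psi(x_s)+\max_y\big\{\langle x_s-y,z_s\rangle-w_sB_\psi(y,x_s)\big\}\Big].$$

Let $\zeta=z_s(k^\circ)$ if $x_s(k^\circ)\ge1/2$, and $\zeta=0$ otherwise. Then $0\le\zeta\le2$. Subtracting $\zeta$ from every coordinate of $z_s$ does not change the maximum, and we then bound it coordinatewise.

For $h\ge-2$, the maximizer over $y>0$ of $(x-y)h-w_sB_\phi(y,x)$ satisfies $y\le e^2x$, because $w_s\phi''(u)\ge1/u$. On $(0,e^2x]$ we have $\phi''\ge e^{-3}\phi''(x)$. The maximum is therefore at most $Ch^2/(w_s\phi''(x))$. Moreover, given the past,

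$$\mathbb E(z_s(k)-\zeta)^2\le5+\frac1{\kappa x_s(k)},\qquad\frac1{\phi''(x)}\le\min\big\{2\sqrt\kappa\,x^{3/2},\ x\sqrt{\log K}\big\}.$$

So coordinate $k$ contributes at most $Cs^{-1/2}\big(\sqrt{x_s(k)/\kappa}+x_s(k)\sqrt{\log K}\big)$ in expectation. If $x_s(k^\circ)\ge1/2$, coordinate $k^\circ$ contributes zero. Otherwise its bound is at most the sum of the other bounds.

Let $u_s=1-x_s(k^\circ)$. The entropy of $x_s$ is at most $Cu_s^{3/4}\log K$, and $w_s-w_{s-1}\le s^{-1/2}$ for $s\ge2$. Altogether,

$$R\le C\sqrt{\Big(\frac K\kappa+\log K\Big)\log K}+\mathbb E\sum_{s\le S}\frac C{\sqrt s}\Big(\sum_{k\ne k^\circ}\sqrt{\frac{x_s(k)}\kappa}+u_s^{3/4}\sqrt{\log K}\Big). \tag{6}$$

If $S\ge\log K$, this is at most $C\sqrt{S(K/\kappa+\log K)}$. Otherwise the same bound follows from $R\le S$.

In the stochastic regime take $k^\circ=k^*$. Subtract the inequality $R\ge\frac12\mathbb E\sum_s(\sum_k\Delta_kx_s(k)+\Delta u_s)$ from twice (6). Maximizing over each $x_s(k)$ leaves $C/(\kappa s\Delta_k)$. Maximizing over $u_s\in[0,1]$ leaves

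$$C\min\Big\{\sqrt{\frac{\log K}s},\ \frac{\log^2K}{s^2\Delta^3}\Big\}.$$

Summing over $s$ gives $R\le C(H\log(2n)/\kappa+\log(K)/\Delta)$.

Finally, multiply by $2D$ and add the two copies. An incomplete block costs at most $\min\{n,2D\}$. □

For the remaining lemmas, fix a phase and condition on the history at its start. By (1), calibration has at most $j$ levels and lasts at most $C\sqrt n$ rounds. Any certificate satisfies

$$K\beta^3/\delta^3\le\sqrt n,\qquad D\le\sqrt n,\qquad L_m\le2\beta(1+m)/\delta^2. \tag{7}$$

If audit $i$ starts, then $\rho_{i-1}\ge2^{1-i}\delta$. So the audits of index $i$ at one agent read at most

$$33\cdot8^iK\beta/\delta^2\le8^i\sqrt n \tag{8}$$

values. Since $\exp(2^i\beta/(8\alpha))\ge(VKn)^{5\cdot2^i}\ge8^in$, audit $i$ ends before frame $f_{i+1}$.

Let $\sigma\le\infty$ be the frame of the first alarm. For the analysis, let all tests continue past $\sigma$, except that a pair stops auditing after its own audit alarm. Every event about $\sigma$ includes the event that the silent stage is entered.

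In the stochastic regime, let $\mathcal G_0$ be the event that every calibration estimate $\theta_{v,k}$, at every level $r$, is within $2^{-r}/16$ of $\mu_{v,k}$. Hoeffding's inequality gives $\mathbb P(\mathcal G_0^c)\le2VKje^{-\beta}$.

**Lemma 3.** *In the stochastic regime with a unique best arm, on $\mathcal G_0$, an arm active at level $r$ has $\Delta_k\le13\cdot2^{-r}$. If in addition $r^*=\lceil\log_2(7/\Delta)\rceil$ is affordable, then the silent stage is entered.*

*Proof.* On $\mathcal G_0$, arm $k^*$ is never deactivated, and the difference tested for arm $k$ is within $2^{-r}/8$ of $\Delta_k$. Surviving level $r-1$ thus implies $\Delta_k\le\frac{49}8\cdot2^{1-r}\le13\cdot2^{-r}$. The case $r=1$ is trivial.

Every suboptimal arm is deactivated by level $r^*$, and deactivation implies $\Delta_k\ge\frac{47}8\delta_k$. Hence $\bar\theta_k-\bar\theta_{k^*}\ge\Delta_k-\delta_k/8\ge5\delta_k$. □

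**Lemma 4.** *Fix any loss sequence, any certificate, an agent $v$, an arm $k$, and an integer $F\ge0$. Put $\sigma_F=\min\{\sigma,F\}$. Over the first $\sigma_F$ frames, let $U$ be the sum of $\bar\ell_t(a)-\bar\ell_t(k)$, and let $U'$ be the number of values read by the probes of $v$. Then*

$$\mathbb E[U+U']\le\frac{6\sqrt n}{\beta^2}\sum_{m\ge0}(1+m)\,\mathbb P(\sigma_F\ge2^m).$$

*Proof.* We first show that every arm $k'$ satisfies

$$\mathbb E\sum_{f\le\sigma_F}\bar Y_{k'}(f)\le\frac{\delta_{k'}}2\,\mathbb E\sigma_F+\sum_mL_m\,\mathbb P(\sigma_F\ge2^m). \tag{9}$$

Condition on all the bijections, so that the values $Y$ are fixed. For a frame $f$ in epoch $m$ and an agent $u$, call $(f,u)$ *persistent* if the first $L_m$ partial sums of $Y_{u,k'}(f),Y_{u,k'}(f+1),\dots$ are positive.

Order the persistent pairs of epoch $m$ lexicographically. Let $Z_m$ count those that precede the first one that launches a probe of $k'$; if none does, count them all. Then

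$$\mathbb EZ_m\le1/p_{m,k'}-1\le V\delta_{k'}2^m/4 .$$

Also, $Z_m$ depends only on launches in epoch $m$, so it is independent of the event $\sigma_F\ge2^m$.

On this event, let $F'=\min\{\sigma_F,2^{m+1}-1\}$. For each agent $u$, scan the frames from $f=2^m$ for as long as $f\le F'-L_m$:

- If $(f,u)$ is persistent, advance by one frame. This frame contributes at most $1$ to the sum of $Y_{u,k'}$.
- Otherwise, some run of at most $L_m$ frames starting at $f$ has a nonpositive sum. Skip that run.

When the scan stops, at most $L_m$ frames up to $F'$ remain. A persistent pair with $f\le F'-L_m$ launched no probe, since that probe would have raised an alarm before frame $\sigma$. These pairs form an initial segment of our order, so there are at most $Z_m$ of them over all agents. Therefore

$$\sum_{f=2^m}^{F'}\bar Y_{k'}(f)\le L_m+Z_m/V .$$

Take expectations, sum over $m$, and use $\sum_{m:2^m\le\sigma_F}2^m\le2\sigma_F$. This proves (9).

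If $k=a$, then $U=0$. Otherwise (2) and $\delta_a\le\delta_k$ give

$$\bar X_a(f)-\bar X_k(f)\le\bar Y_a(f)+\bar Y_k(f)-\delta_k .$$

The event $\sigma_F\ge f$ is independent of the bijections of frame $f$. Hence $\mathbb EU=K\,\mathbb E\sum_{f\le\sigma_F}(\bar X_a(f)-\bar X_k(f))$. Apply (9) to $a$ and to $k$. The total coefficient of $\mathbb E\sigma_F$ is nonpositive, so

$$\mathbb EU\le2K\sum_mL_m\,\mathbb P(\sigma_F\ge2^m).$$

Given that epoch $m$ is reached, agent $v$ launches at most $4K/(V\delta)$ probes in it in expectation. Each reads at most $L_m$ values. The lemma follows from $2+4/(V\delta)\le3/\delta$ and (7). □

The next two lemmas concern the stochastic regime. Given the certificate, the values $X_{v,k}(f)$ of each pair are i.i.d. over $f$ with mean $\mu_{v,k}$.

For $i\ge1$, let $\mathcal G_i$ be the event that every audit of index $i$ has $|\hat\mu_i-\mu_{v,k}|\le\rho_{i-1}/16$. Let $I$ be the least $i\ge0$ such that $\mathcal G_i,\mathcal G_{i+1},\dots$ all hold. Hoeffding's inequality gives $\mathbb P(\mathcal G_i^c)\le2VKe^{-2^i\beta}$ for $i\ge1$. Hence, for all $i\ge0$,

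$$\mathbb P(I>i)\le4VKj\,e^{-2^i\beta}\le\exp\big(-\tfrac34\,2^i\beta\big). \tag{10}$$

The *true margin* of a pair is $\rho=\delta_k-|\mu_{v,k}-\theta_{v,k}|$. Call the certificate *sound* if all true margins are nonnegative. In that case $\mathbb EY_{v,k}(f)\le-\delta_k$ for all pairs, and (2) implies $a=k^*$.

**Lemma 5.** *The following hold.*

*(a) No audit of index greater than $I$ raises an alarm.*

*(b) Every audit $i$ that starts has $\rho_{i-1}\ge2^{-I-1}\delta_k$.*

*(c) If the certificate is unsound, then $I\ge1$ and $\sigma<f_{I+1}$.*

*Proof.* Let $i\ge I$, and suppose that $i=0$ or that audit $i$ ended without an alarm. Then

$$|\rho_i-\rho|\le\rho_i/8. \tag{11}$$

For $i=0$ this follows from $\mathcal G_0$. For $i\ge1$ it follows from $|\rho_i-\rho|\le\rho_{i-1}/16\le\rho_i/8$. Consequently $\rho_{i+1}\ge\rho-\rho_i/16\ge\frac{13}{16}\rho_i$, which proves (a).

An audit without an alarm at most halves the margin, so $\rho_i\ge2^{-I}\delta_k$ for such $i\le I$. For $i>I$, (11) gives $\rho_i\ge\frac89\rho\ge\frac79\rho_I$. This proves (b).

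For (c), take a pair with $\rho<0$. Then $\mathcal G_0$ fails, so $I\ge1$. If this pair reaches audit $I$, it obtains $\rho_I\le\rho+\rho_{I-1}/16<\rho_{I-1}/2$ and raises an alarm. □

**Lemma 6.** *Put $\epsilon_j=e^{-\beta/10}=(VKn_j)^{-4(1+\alpha)}$. For every $f>0$,*

$$\mathbb P(f\le\sigma<\infty)\le\epsilon_jf^{-\alpha}.$$

*Proof.* We may assume that $f$ is an integer. Set $f_0=1$ and choose $i\ge0$ with $f_i\le f<f_{i+1}$. Then $f^\alpha\le\exp(2^i\beta/4)$. By (10),

$$\mathbb P\big(I>\max\{i-1,0\}\big)\le\exp\big(-\tfrac38\,2^i\beta\big)\le e^{-\beta/8}f^{-\alpha}.$$

Suppose instead that $I\le\max\{i-1,0\}$ and $f\le\sigma<\infty$. By Lemma 5(c), the certificate is sound. Audits of index less than $i$ end before frame $f$, and the others raise no alarm by Lemma 5(a). So the alarm comes from a probe.

Given a sound certificate, Hoeffding's inequality shows that a probe launched in epoch $m$ raises an alarm with probability at most $e^{-2L_m\delta^2}\le e^{-2\beta-2\alpha m}$. The network launches at most $4K/\delta\le n$ probes in that epoch in expectation. By (7), they end before frame $2^{m+1}+L_m\le n2^m$. The probability of a probe alarm at frame $f$ or later is thus at most

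$$ne^{-2\beta}\sum_{m:\,2^m\ge f/n}e^{-2\alpha m}\ \le\ ne^{-2\beta}\Big(\frac nf\Big)^\alpha\Big(1+\frac1\alpha\Big)\ \le\ e^{-\beta}f^{-\alpha},$$

where we used $1/\alpha\le V$. Finally, $e^{-\beta/8}+e^{-\beta}\le e^{-\beta/10}$. □

### 9.2 Adversarial Bound

Fix an agent and a comparator. We bound each stage conditionally on the history at its start.

A phase that starts by round $T$ has $n_j\le2T$. By Lemma 2 and a geometric sum, all learning and calibration stages together cost at most $C\sqrt{(K/V+D\log K)T}$.

A silent stage that starts by round $T$ has $j\le\lambda:=\log_2T$. Let $F$ be the number of complete frames that fit before the end of round $T$. The stage has three costs.

- By Lemma 4, the default arm and the probes cost at most $C\sqrt{n_j}\,(\lambda/j)^2$ in the first $\sigma_F$ frames.
- An audit that starts by round $T$ has $2^i\le8\alpha\log(T)/\beta\le\lambda/j$. By (8), the audits cost at most $C\sqrt{n_j}\,(\lambda/j)^3$.
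- An incomplete frame and the flooding of an alarm cost at most $K+D\le2\sqrt{n_j}$.

Since $\lambda/j\le\lambda-j+1$, the total over all silent stages is at most

$$C\sum_{j\le\lambda}2^{j/2}(\lambda-j+1)^3\le C\sqrt T .$$

This proves the adversarial bound.

### 9.3 Stochastic Bound

Here $R_T(v)=\mathbb E\sum_{t\le T}\Delta_{k_{v,t}}$.

**The number of phases.** Let $j^*$ be the first phase from which the level $r^*$ is always affordable. Since $2^{r^*}\le14/\Delta$, condition (1) gives

$$j^*\le C\Lambda,\qquad\beta_{j^*}\le C(1+\alpha)\Lambda,\qquad n_{j^*}\le C\beta_{j^*}^6\,(K/\Delta^3+D)^2. \tag{12}$$

Let $J$ be the number of phases ever started. By Lemma 3, a phase $j\ge j^*$ ends only if $\mathcal G_0$ fails or an alarm is raised. By (10) and Lemma 6,

$$\mathbb P(J>j)\le2\epsilon_j\qquad(j\ge j^*). \tag{13}$$

**Costs that do not grow with $T$.** On $\mathcal G_0$, Lemma 3 shows that calibration costs at most $C\beta H+2Dj$. The complement of $\mathcal G_0$ contributes at most $C\sqrt n\,\mathbb P(\mathcal G_0^c)\le C$. Add the learning stage (Lemma 2), an incomplete frame, and the flooding. In phase $j$ these cost at most $C\beta_j(H+D/\Delta)$ in total. By (12) and (13), the expected sum over phases is at most

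$$C(1+\alpha)\Lambda^2(H+D/\Delta).$$

**The frames of a silent stage.** Let $Q=\sum_k\Delta_k/\delta_k^2$ if the silent stage is entered, and $Q=0$ otherwise. There are three contributions.

*Unsound certificates.* In this case $\sigma<\infty$ almost surely, by Lemma 5(c) and (10). Average Lemma 4 over the future losses and apply Lemma 6. The default arm and the probes contribute at most

$$\sqrt n\,\epsilon_j\sum_m(1+m)2^{-\alpha m}\le4V^2\sqrt n\,\epsilon_j\le1/n .$$

*Sound certificates.* The default arm is $k^*$ and costs nothing. A probe of arm $k$ has drift at most $-\delta_k$, and its final sum is at least $-2$. By Wald's identity, its expected length is at most $2/\delta_k$. An agent launches at most $4/(V\delta_k)$ such probes per epoch in expectation. Given the certificate, the probes thus cost at most

$$8Q(1+\log_2T)/V\le C\alpha Q\log T .$$

*Audits.* The audits that start by round $T$ satisfy $\sum_i2^i\beta\le16\alpha\log T$. By Lemma 5(b), they cost at most $C\alpha\,4^IQ\log T$ for any certificate.

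If $I=0$, Lemma 3 gives $Q\le169H$. In every case, (7) gives $Q\le\sqrt n$. Also, (10) gives $\mathbb E[4^I\,\mathbb I(I\ge1)]\le1/n$. The three contributions of phase $j$ therefore total at most

$$\frac1{n_j}+C\alpha\log(T)\Big(H\,\mathbb P(\text{phase }j\text{ enters its silent stage})+n_j^{-1/2}\Big).$$

At most one silent stage lasts forever. By Lemma 6 with $f=1$, the expected number of silent stages is at most $1+\sum_j\epsilon_j\le2$. Summing over $j$ and using $H\ge1$ proves the stochastic bound.

### 9.4 Proof for Communication Cost

Phase $j$ spends at most $Cn_j$ rounds on learning, calibration and flooding. Over all phases these rounds number at most $C_1n_J$, for a universal constant $C_1$. So $M\le C_1n_J$, and (13) gives $\mathbb EM\le Cn_{j^*}\le T_0$.

Let $\sigma_j$ be the frame of the first alarm in phase $j$, and set $\sigma_j=0$ if there is none. Then

$$\tau\le C_1n_J+K\sum_j\sigma_j .$$

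Since $\sum_j1/n_j=1$, Lemma 6 gives

$$\mathbb P\Big(K\sum_j\sigma_j>\frac T2\Big)\le\sum_j\mathbb P\Big(\sigma_j>\frac T{2Kn_j}\Big)\le\sum_j\epsilon_j\Big(\frac{2Kn_j}T\Big)^\alpha\le\frac12T^{-\alpha}.$$

Now let $j$ be the largest index with $C_1n_j\le T/2$. If the constant in $T_0$ is large enough and $T\ge T_0$, then $j\ge j^*$ and $n_j\ge\sqrt T$. By (13),

$$\mathbb P(C_1n_J>T/2)\le2\epsilon_j\le\tfrac12T^{-\alpha}.$$

Adding the two probabilities completes the proof of Theorem 3. □

## 10 Proof of Corollary 1

The upper bound is Theorem 3. For the lower bound, note that worst-case adversarial regret $O(\sqrt T)$ implies the same bound on every Bernoulli instance. In particular, the algorithm is no-regret.

Each $\mu^{v,k}$ has a unique best arm, because $\frac52\Delta_k/V\ne\Delta_k$. For large $T$, Theorem 1 therefore applies with $p=O(T^{-\alpha})$ and gives

$$\liminf_{T\to\infty}\bar R_T/\log T\ge\alpha H/230 .$$

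The bound of order $H/V$ is the usual one, and we include its proof. Obtain $\mu'$ by lowering all of column $k$ by $\frac52\Delta_k$, and let $E=\{N_{1,k}\le T/2\}$. Then $\mathbb P_\mu(E)\to1$ and $\mathbb P_{\mu'}(E)=O(T^{-1/2})$. By (3) and (5),

$$\tfrac{400}7\Delta_k^2\sum_v\mathbb E_\mu N_{v,k}\ge\big(\tfrac12-o(1)\big)\log T .$$

Summing over $k$ gives $\liminf_T\bar R_T/\log T\ge H/(115V)$. □
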